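\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Gradient Descent under Relative Reparameterization:\\
A Corrected Convergence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gradient descent on a mixture of two Gaussians slows down when the true means coincide. The main theorem of Esser and Nielsen asserts that a uniform linear rate is restored if the two means are replaced by one mean and their difference. This assertion is false, so the theorem cannot be proved as stated. We give a short proof of all its other assertions, for both parameterizations at once and for the whole range of step sizes, and we replace the false part by the exact rate. At the singularity, almost every nearby initialization has error asymptotic to an explicit multiple of $t^{-1/2}$. At equal step size, the multiple is larger after reparameterization. The tools are Gaussian integration by parts, the Cauchy--Schwarz inequality and an invariant cone in the plane.
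\end{abstract}

\section{Introduction and Problem Setup}

The path taken by gradient descent (GD) depends on the coordinates in which it is run. It is therefore natural to ask whether a change of coordinates can remove the slow learning observed near the singularities of a statistical model. We study this question in the setting of the main theorem of Esser and Nielsen \cite[Theorem~2.1]{EN}.

\noindent\textbf{Singular Models.} Let $\varphi$ be the standard normal density, fix positive weights $\pi=(\pi_1,\pi_2)^\top$ with sum one, and consider the Gaussian mixture model (GMM)
\[
p_\vartheta(x)=\pi_1\varphi(x-\mu_1)+\pi_2\varphi(x-\mu_2),\qquad
\vartheta=(\mu_1,\mu_2)^\top,\qquad \Delta=\mu_2-\mu_1 .
\]
As in \cite{EN}, only the means are learned. Any other common variance reduces to this case by rescaling. The true parameter $\vartheta^\star$ is \emph{singular} if $\Delta^\star=0$.

\noindent\textbf{Relative Reparameterization.} The relative coordinates are $\Lambda=(\mu,\Delta)^\top$, where $\mu_1=\mu$ and $\mu_2=\mu+\Delta$. We let $\psi$ stand for either $\vartheta$ or $\Lambda$, so that $\vartheta=J\psi$ with
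\[
J=\begin{pmatrix}1&0\\0&1\end{pmatrix}\ \text{ for }\psi=\vartheta,\qquad
J=\begin{pmatrix}1&0\\1&1\end{pmatrix}\ \text{ for }\psi=\Lambda .
\]

\noindent\textbf{Learning Dynamics.} The loss is $\Loss(\vartheta)=-\E\log p_\vartheta(X)$ with $X\sim p_{\vartheta^\star}$. Remark~\ref{rem:sample} explains why a theorem on convergence to $\vartheta^\star$ must refer to this population loss. With $f(\psi)=\Loss(J\psi)$, GD is the iteration
\[
\psi^{(t+1)}=F(\psi^{(t)}),\qquad F(\psi)=\psi-\eta\nabla f(\psi),
\]
and its error is $e_t=\|\psi^{(t)}-\psi^\star\|$. Let $\lambda_-\le\lambda_+$ be the eigenvalues of $H=\nabla^2f(\psi^\star)$. Throughout we assume
\[
0<\eta<2/\lambda_+ .
\]
This covers every $\eta\in(0,2/L)$ whenever $\nabla f$ is $L$-Lipschitz near $\psi^\star$.

\noindent\textbf{Contributions.} For initializations close to the true parameter, \cite[Theorem~2.1]{EN} makes five assertions.
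\begin{enumerate}[label=(\Alph*),nosep]
\item For $\psi=\vartheta$ and $\Delta^\star\ne0$, $e_t=O(\rho^t)$ for some $\rho<1$.
\item For $\psi=\vartheta$ and $\Delta^\star=0$, there is no uniform linear rate, and $e_t=O\big((1-c(\Delta^{(t)})^2)^t\big)$.
\item For $\psi=\Lambda$ and $\Delta^\star\ne0$, $e_t=O(\rho^t)$ for some $\rho<1$.
\item For $\psi=\Lambda$ and $\Delta^\star=0$, $e_t=O(\rho^t)$ for some $\rho<1$.
\item For $\psi=\Lambda$, the rate $\rho$ is bounded away from one uniformly in $\Delta^\star$.
\end{enumerate}
\emph{We do not prove the theorem at its stated strength, because (D) and (E) are false.} In Section~\ref{sec:gmm} we establish (A)--(C), and we refute (D) and (E) for all weights and all admissible step sizes. In Section~\ref{sec:fim} we locate the error through the Fisher Information Matrix (FIM), and we show that (E) does hold if $\Delta^\star$ is kept away from zero. The proofs are in Appendix~\ref{app} and use no result of \cite{EN}.

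\section{Gaussian Mixture Models}\label{sec:gmm}

We begin with the upper bounds, which have the same form in the two coordinate systems. Put $\rho^\star=\max\{|1-\eta\lambda_-|,|1-\eta\lambda_+|\}$.

\begin{theorem}[\textbf{Convergence rate for GD in both parameterizations}]\label{th:upper}
Let $\psi=\vartheta$ or $\psi=\Lambda$.

\textbf{(i) Away from the singularity:} if $\Delta^\star\neq0$, then $\rho^\star<1$. For each $\rho\in(\rho^\star,1)$, all initializations sufficiently close to $\psi^\star$ satisfy $e_t\le\rho^te_0$.

\textbf{(ii) At the singularity:} if $\Delta^\star=0$, there is $c>0$ such that all initializations sufficiently close to $\psi^\star$ satisfy
\[
4ct\,e_t^2\le1,\qquad
e_{t+1}\le\big(1-c(\Delta^{(t)})^2\big)\,e_t,\qquad
e_t\le2e_0\big(1-c(\Delta^{(t)})^2\big)^t\qquad(t\ge0).
\]
\end{theorem}

This gives (A), (C) and the bound in (B). The next theorem shows that the rates $\rho^\star$ and $t^{-1/2}$ cannot be improved.

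\begin{theorem}[\textbf{Sharpness in both parameterizations}]\label{th:lower}
Let $\psi=\vartheta$ or $\psi=\Lambda$.

\textbf{(i) Away from the singularity:} if $\Delta^\star\ne0$ and $e_t=O(\rho^t)$ for all initializations in some neighborhood of $\psi^\star$, then
\[
\rho\ge\rho^\star\ge1-2\lambda_-/\lambda_+ .
\]
The right-hand side does not depend on $\eta$, and it tends to one as $\Delta^\star\to0$.

\textbf{(ii) At the singularity:} if $\Delta^\star=0$, then $\lambda_-=0$, while $\lambda_+=\pi_1^2+\pi_2^2$ for $\psi=\vartheta$ and $\lambda_+=1+\pi_2^2$ for $\psi=\Lambda$. For Lebesgue-almost every initialization in a small ball around $\psi^\star$,
\begin{equation}\label{eq:exact}
\sqrt t\,e_t\longrightarrow\frac{\lambda_+}{\pi_1\pi_2\sqrt{2\eta}},\qquad
t\,(\Delta^{(t)})^2\longrightarrow\frac{\lambda_+}{2\eta\,\pi_1^2\pi_2^2}.
\end{equation}
These limits also hold for every $\psi^{(0)}\ne\psi^\star$ in the ball such that $\psi^{(0)}-\psi^\star$ makes an angle of at most $45^\circ$ with $\ker H$.
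\end{theorem}

For $\psi=\vartheta$, this completes (B). For $\psi=\Lambda$, part (ii) refutes (D), and part (i) refutes (E) even when $\Delta^\star=0$ is excluded.

\begin{remark}[An explicit counterexample]
Take $\pi_1=\pi_2=\frac12$, standard normal data and $\eta=\frac12$. Start from $\mu_1=-\varepsilon$, $\mu_2=\varepsilon$, with any sufficiently small $\varepsilon>0$. This point lies in $\ker H$. By \eqref{eq:exact}, $|\Delta^{(t)}|\sim\sqrt{8/t}$ in the original coordinates and $|\Delta^{(t)}|\sim\sqrt{20/t}$ in the relative ones. In general $1+\pi_2^2>\pi_1^2+\pi_2^2$, so at equal step size the relative coordinates are asymptotically slower for every choice of weights.
\end{remark}

\begin{remark}[Finite samples]\label{rem:sample}
The objective is introduced in \cite{EN} as a sample average. That reading does not rescue (D). If $\mu_1^\star=\mu_2^\star=\mu^\star$, the gradient of the empirical loss at $\vartheta^\star$ is $(\mu^\star-\bar X)\pi$, where $\bar X$ is the sample mean. It is nonzero almost surely. The true parameter is then not a fixed point of GD in either parameterization, so no trajectory converges to it.
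\end{remark}

\section{Properties of the Fisher Information Matrix}\label{sec:fim}

Let $\I$ be the FIM at $\vartheta^\star$ in the original coordinates, so that $H=J^\top\I J$. The argument for (D) and (E) in \cite{EN} states that $\partial^2_{\Delta\Delta}f>0$ at the singularity and that the whole Hessian is positive definite there. For $\psi=\Lambda$ and $\Delta^\star=0$, however,
\[
H=J^\top\pi\pi^\top J=\begin{pmatrix}1&\pi_2\\ \pi_2&\pi_2^2\end{pmatrix}.
\]
The diagonal entries are positive, but the determinant is zero. The flat direction $(-\pi_2,1)$ separates the components while keeping the mean of the mixture fixed. More generally, the reparameterization can improve conditioning only by a bounded factor.

\begin{theorem}[\textbf{Conditioning under relative reparameterization}]\label{th:fim}
\textbf{(i) Any loss:} if $M\ne0$ is a positive semidefinite $2\times2$ matrix, the ratios of the smallest to the largest eigenvalue of $M$ and of $J^\top MJ$ are within a factor $7$ of each other.

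\textbf{(ii) Separated mixtures:} fix $\delta>0$ and either parameterization. On the set $|\Delta^\star|\ge\delta$ we have $\inf\lambda_->0$ and $\sup\lambda_+<\infty$. Hence, for fixed $\eta<2/\sup\lambda_+$, a single $\rho<1$ works in Theorem~\ref{th:upper}(i) for all these $\Delta^\star$.
\end{theorem}

Part (i) applies equally to the Hessian at a minimizer of the empirical loss. Part (ii) is what remains of (E). By Theorem~\ref{th:lower}(i), its separation assumption is necessary.

\section{Discussion and Related Work}

The slowdown in the original coordinates is known. Dwivedi et al.\ \cite[Theorem~2]{Dwivedi} prove that population EM contracts by a factor $1-\Theta(\Delta^2)$ for equal weights and means tied by $\mu_2=-\mu_1$. Their linear rate for unequal weights uses the same constraint, which in that case excludes the flat direction. Wang, Charisopoulos and Fazel \cite{Wang} describe the kernel of the Hessian and the quartic growth of the loss for overparameterized mixtures. Building on \cite{Davis}, they obtain nearly linear convergence by inserting long Polyak steps. We are not aware of an earlier correction of (D) and (E), or of an earlier statement of \eqref{eq:exact} for two free means.

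The closest work to our upper bound is that of Xu, Fazel and Du \cite{Xu}. The gradient identity \eqref{eq:gram} is theirs, as is the plan of bounding $\vartheta^\top\nabla\Loss$ below by a quartic and tracking $\|\vartheta\|^2$. Their theorem is broader than ours: for small step sizes it bounds the loss by $O(t^{-1/2})$ globally, in any dimension and for any number of components. Its proof combines an integral estimate along rays, a local smoothness theorem and a comparison of the loss with the parameter error. For the local two-component statement, none of the three is needed. One application of Cauchy--Schwarz gives the quartic bound. Reading the gradient identity as multiplication by a positive semidefinite matrix then controls the error directly, for all $\eta<2/\lambda_+$ and in both coordinate systems.

The remaining ingredients are classical. The nonsingular case is the textbook contraction argument \cite{Polyak}, which is also the route indicated in \cite{EN}; we supply the positive definiteness that it needs. Gaussian integration by parts is Stein's identity \cite{Stein}, and the variance bound derived from it is an inequality of Cacoullos \cite{Cacoullos}. Invariant cones come from the proof of the Hadamard--Perron theorem \cite{KH}, although we need no invariant manifold.

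\emph{In summary, GD on the two-component GMM has the same local orders of convergence in both parameterizations. It is linear when the true means differ, its rate degenerates as they merge, and its error is generically of order $t^{-1/2}$ when they coincide.}

\appendix
\section{Proofs}\label{app}

All proofs use the posterior weights $w_k(x)=\pi_k\varphi(x-\mu_k)/p_\vartheta(x)$, which are positive and sum to one. Write $w=(w_1,w_2)^\top$. We have $\partial_{\mu_k}\log p_\vartheta=w_k\cdot(x-\mu_k)$, and all higher derivatives are polynomials in $x$, $\vartheta$ and $w$. So $\Loss$ is smooth and may be differentiated under the expectation. Differentiating $\int p_\vartheta=1$ once and twice gives
\begin{equation}\label{eq:fim}
\nabla f(\psi^\star)=0,\qquad H=J^\top\I J,\qquad
\I=\E\big[s(X)s(X)^\top\big],\qquad s_k(x)=w_k(x)\,(x-\mu_k^\star),
\end{equation}
where $w$ is taken at $\vartheta^\star$. The matrix $\I$ depends only on $\Delta^\star$, and it does so continuously. At $\Delta^\star=0$ we have $w\equiv\pi$, so $\I=\pi\pi^\top$, $\lambda_-=0$ and $\lambda_+=\|J^\top\pi\|^2$. These are the values in Theorem~\ref{th:lower}(ii). By continuity, $\lambda_-/\lambda_+\to0$ as $\Delta^\star\to0$.

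\medskip
\emph{Proof of Th.~\ref{th:upper}(i).}
Suppose $\alpha^\top\I\alpha=0$. Then the continuous function $\alpha_1s_1+\alpha_2s_2$ vanishes everywhere. Evaluating it at $x=\mu_2^\star$ and at $x=\mu_1^\star$ gives $\alpha=0$. Hence $\lambda_->0$, and the Jacobian $I-\eta H$ of $F$ at $\psi^\star$ has norm $\rho^\star<1$. On a small ball around $\psi^\star$ the Jacobian has norm at most $\rho$. The mean value inequality gives $e_{t+1}\le\rho e_t$ there. \qed

\medskip
\emph{Proof of Th.~\ref{th:upper}(ii).}
Translate so that $\psi^\star=0$ and $X\sim\mathcal N(0,1)$. Differentiating in $x$ gives $w_k'=w_k\cdot(\mu_k-w^\top\vartheta)$, and in particular $w_2'=\Delta w_1w_2$. Integration by parts gives $\E[Xw_k]=\E w_k'$. Thus $\partial_{\mu_k}\Loss=\E[\mu_kw_k-w_k']=\E[w_k\,w^\top\vartheta]$, that is,
\begin{equation}\label{eq:gram}
\nabla f(\psi)=A\psi,\qquad A=A(\psi)=J^\top\E[ww^\top]J\succeq0,\qquad A(0)=H .
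\end{equation}
Put $m=\E[w^\top\vartheta]$ and $\beta=\E[w_1w_2]$. By Cauchy--Schwarz, $\Var w_2\ge\Cov(X,w_2)^2=(\E w_2')^2=\beta^2\Delta^2$. Since $w^\top\vartheta=\mu_1+\Delta w_2$, we obtain
\begin{equation}\label{eq:var}
\psi^\top A\psi=\E\big[(w^\top\vartheta)^2\big]=m^2+\Delta^2\Var w_2\ge m^2+\beta^2\Delta^4 .
\end{equation}

By continuity, there are $\gamma>0$ and a ball around $0$ on which $\eta\|A\|\le2-\gamma$, $\beta\ge\pi_1\pi_2/2$ and $|m|\le1$. As $m$ lies between $\mu_1$ and $\mu_2$, each coordinate of $\psi$ has modulus at most $|m|+|\Delta|$. Hence $\|\psi\|^2\le4(m^2+\Delta^2)$, and on the ball \eqref{eq:var} is at least $\beta^2(m^4+\Delta^4)\ge\beta^2\|\psi\|^4/32$. Using $A^2\preceq\|A\|A$, we get
\begin{equation}\label{eq:step}
\|F(\psi)\|^2=\|\psi-\eta A\psi\|^2\le\|\psi\|^2-\gamma\eta\,\psi^\top A\psi\le\|\psi\|^2-4c\|\psi\|^4,
\qquad c=\frac{\gamma\eta\,\pi_1^2\pi_2^2}{512}.
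\end{equation}
So this ball, and every smaller ball around $0$, is invariant under $F$.

The three bounds follow from \eqref{eq:step} and $(\Delta^{(t)})^2\le2e_t^2$. First, $e_{t+1}^{-2}\ge e_t^{-2}+4c$ as long as the error is nonzero, so $4ct\,e_t^2\le1$. Second, $e_{t+1}\le(1-2ce_t^2)e_t\le(1-c(\Delta^{(t)})^2)e_t$. Third, $ct(\Delta^{(t)})^2\le\frac12$, so Bernoulli's inequality gives $(1-c(\Delta^{(t)})^2)^t\ge\frac12$, while $e_t\le e_0$. \qed

\medskip
\emph{Proof of Th.~\ref{th:lower}.}
Write $z=(u,v)$ for $\psi-\psi^\star$ in an orthonormal eigenbasis of $H$, and regard $f$ and $F$ as functions of $z$. Order the basis so that $D=I-\eta H=\diag(a,b)$ with $|a|\le|b|=\rho^\star$. Let $K=\{|u|\le|v|\}$. If $z'=(u',v')$ satisfies $\|z'-Dz\|_\infty\le\varepsilon\|z\|_\infty$ with $2\varepsilon\le|b|-|a|$, the triangle inequality gives
\begin{equation}\label{eq:cone}
z\in K\quad\Longrightarrow\quad
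|u'|\le|a||u|+\varepsilon|v|\le(|b|-\varepsilon)|v|\le|v'| .
\end{equation}
In particular, $z\in K$ implies $z'\in K$.

\emph{Part (i).} Let $\varepsilon>0$ be small. By Theorem~\ref{th:upper}(i), orbits that start close enough to $0$ stay in a ball on which $\|F(z)-Dz\|_\infty\le\varepsilon\|z\|_\infty$. If such an orbit starts in $K\setminus\{0\}$, then $\|z_{t+1}\|_\infty\ge(\rho^\star-\varepsilon)\|z_t\|_\infty$ for all $t$. This follows from \eqref{eq:cone} if $|a|<|b|$, and from $\|Dz\|_\infty=\rho^\star\|z\|_\infty$ if $|a|=|b|$. Thus $\rho\ge\rho^\star-\varepsilon$. Letting $\varepsilon\to0$ gives $\rho\ge\rho^\star\ge1-\eta\lambda_-\ge1-2\lambda_-/\lambda_+$. The limit as $\Delta^\star\to0$ was noted after \eqref{eq:fim}.

\emph{Part (ii).} Now $b=1>|a|$, and the $v$-axis is $\ker H$. Translate again so that $\psi^\star=0$. Since $p_{-\vartheta}(x)=p_\vartheta(-x)$ and $X$ is symmetric, $f$ is even. Its Taylor expansion therefore gives
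\begin{equation}\label{eq:taylor}
\nabla f(z)=(\lambda_+u,0)+\nabla Q(z)+O(\|z\|^5),\qquad
\nabla^2f(z)=H+O(\|z\|^2),
\end{equation}
where $Q$ is a homogeneous quartic. By the mean value inequality, on a small invariant ball $B$,
\begin{equation}\label{eq:lip}
\|F(z)-F(\tilde z)-D(z-\tilde z)\|_\infty\le C\max\{\|z\|,\|\tilde z\|\}^2\,\|z-\tilde z\|_\infty .
\end{equation}
Shrink $B$ so that $C\|z\|^2\le(1-|a|)/2$ on $B$. By Theorem~\ref{th:upper}(ii), all orbits in $B$ tend to $0$.

\emph{Orbits in the cone.} Let $z_0\in B\cap K$ be nonzero, and put $\varepsilon_t=C\|z_t\|^2$, so that $\varepsilon_t\to0$. Apply \eqref{eq:lip} with $\tilde z=0$, and then \eqref{eq:cone}. The orbit stays in $K\setminus\{0\}$, and the ratio $r_t=|u_t/v_t|\le1$ obeys $r_{t+1}\le(|a|r_t+\varepsilon_t)/(1-\varepsilon_t)$. Hence $\limsup r_t\le|a|\limsup r_t$, and so $r_t\to0$. With $\kappa=\partial_vQ(0,1)$, \eqref{eq:taylor} now gives
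\[
v_{t+1}=v_t\big(1-\eta(\kappa+o(1))v_t^2\big),
\qquad\text{so}\qquad v_{t+1}^{-2}-v_t^{-2}\to2\eta\kappa .
\]
Summing, and using $e_t\sim|v_t|$, we find $1/(te_t^2)\to2\eta\kappa$. This already excludes linear convergence.

\emph{The constant.} The line $\ker H$ is spanned by $(-\pi_2,\pi_1)$ for $\psi=\vartheta$ and by $(-\pi_2,1)$ for $\psi=\Lambda$. In both cases this vector has $\Delta=1$ and squared length $\lambda_+$. So $\Delta^2=v^2/\lambda_+$ at $z=(0,v)$. Let $v\to0$ along this line. By \eqref{eq:gram} and \eqref{eq:taylor}, $m=\partial_{\mu_1}\Loss+\partial_{\mu_2}\Loss=O(|v|^3)$. Moreover,
\[
\frac{w_2(X)-w_2(0)}{\Delta}=\int_0^Xw_1w_2\,dx\longrightarrow\pi_1\pi_2X
\]
pointwise, and the left-hand side is bounded in modulus by $|X|$. By dominated convergence, $\Var w_2\sim\pi_1^2\pi_2^2\Delta^2$. The equalities in \eqref{eq:var} then give
\[
\kappa v^4+O(v^6)=z^\top\nabla f(z)=m^2+\Delta^2\Var w_2\sim\pi_1^2\pi_2^2\,v^4/\lambda_+^2 .
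\]
Thus $\kappa=(\pi_1\pi_2/\lambda_+)^2$. Since $r_t\to0$ also gives $(\Delta^{(t)})^2\sim e_t^2/\lambda_+$, both limits in \eqref{eq:exact} hold for every orbit in $B$ that meets $K\setminus\{0\}$.

\emph{The remaining orbits.} Let $N$ be the Borel set of points of $B$ whose orbit never meets $K\setminus\{0\}$. Along such an orbit $\|z_t\|_\infty=|u_t|$, and \eqref{eq:lip} gives $|u_{t+1}|\le\frac{1+|a|}2|u_t|$. So the orbit decays geometrically. Suppose that $z_0,\tilde z_0\in N$ have the same $u$-coordinate. Then $z_0-\tilde z_0\in K$, and \eqref{eq:lip} allows us to apply \eqref{eq:cone} to the differences $z_t-\tilde z_t$. This yields
\[
\|z_t-\tilde z_t\|_\infty\ge\|z_0-\tilde z_0\|_\infty\prod_{j<t}\big(1-C\max\{\|z_j\|,\|\tilde z_j\|\}^2\big).
\]
Each factor is at least $\frac12$ and the subtracted terms are summable, so the product has a positive limit. The left-hand side tends to zero, which forces $z_0=\tilde z_0$. Hence $N$ meets each line $u=\text{const}$ at most once, and it has measure zero by Fubini's theorem. \qed

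\medskip
\emph{Proof of Th.~\ref{th:fim}.}
(i) For $\psi=\Lambda$, the eigenvalues of $J^\top J$ are $\tau$ and $1/\tau$, where $\tau=(3+\sqrt5)/2$. Comparing Rayleigh quotients shows that each extreme eigenvalue of $J^\top MJ$ is within a factor $\tau$ of the corresponding eigenvalue of $M$. Finally, $\tau^2<7$.

(ii) Let $Z\sim\mathcal N(0,1)$ and let $|\Delta^\star|\to\infty$. By \eqref{eq:fim} and dominated convergence, $\I_{kk}=\pi_k\E[w_k(\mu_k^\star+Z)Z^2]\to\pi_k$. Also,
\[
w_1w_2\,p_{\vartheta^\star}\le\sqrt{\varphi(x-\mu_1^\star)\varphi(x-\mu_2^\star)}
=e^{-(\Delta^\star)^2/8}\,\varphi\Big(x-\frac{\mu_1^\star+\mu_2^\star}2\Big),
\]
so $|\I_{12}|\le e^{-(\Delta^\star)^2/8}\big(1+(\Delta^\star)^2/4\big)\to0$. On $|\Delta^\star|\ge\delta$, the matrix $H$ is thus continuous, is positive definite by the proof of Theorem~\ref{th:upper}(i), and has the positive definite limit $J^\top\diag(\pi_1,\pi_2)J$ at infinity. Its eigenvalues therefore stay in a compact subset of $(0,\infty)$. For $\eta<2/\sup\lambda_+$ this gives $\sup\rho^\star<1$. \qed

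\end{document}
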